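# Denoising of long chains of stochastic oscillators by nonlinear coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the usual linear nearest-neighbor coupling, a ring of $N$ oscillators forced by noise of intensity $\sigma$ stays coherent only if the coupling strength $g$ is at least of order $\sigma^2N$. We show that a suitable nonlinear coupling needs only a power of $\log N$. On a ring with two phase oscillators per site, we construct an explicit smooth nearest-neighbor coupling that is the same at every site and does not depend on time, $N$, or $\sigma$. If $g\ge C\sigma^2\log^6N$ and the network starts near synchrony, then with high probability all oscillators keep time for a duration of order $N/\sigma^2$, which is the longest possible. No finite-range Lipschitz coupling through phase differences does this with $g=o(\sigma^2\log N)$. The construction extends to any smooth limit cycle oscillator with additive isotropic noise, with a coupling adapted to the oscillator and the noise. The coupling is special: it has two exact conservation laws, and it removes long phase waves by steepening them into shocks.

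## 1. Introduction

The simplest model of a limit cycle oscillator in a random environment is the phase equation
$$d\varphi=\omega\,dt+\sigma\,dw, \tag{1.1}$$
where $w$ is a standard Brownian motion. Such an oscillator keeps time only for $t=O(\sigma^{-2})$. A network of identical oscillators is described by
$$d\varphi_a=\big(\omega+gF_a(\varphi)\big)dt+\sigma\,dw_a . \tag{1.2}$$
The $w_a$ are independent, $g>0$ is the coupling strength, and $F_a$ is a $2\pi$-periodic function of the phase differences. The average of the noises shifts all phases equally, so the coupling cannot detect it. Hence $N$ oscillators cannot keep time for longer than $O(N/\sigma^2)$. How strong must the coupling be to reach this limit when each oscillator interacts only with its neighbors in a chain? Does the linearization of $F$ determine the answer?

Medvedev [1] described the mechanism of denoising to leading order in $\sigma$. For a symmetric dissipative coupling matrix $\mathbf D$, he bounded the variance of each phase on $[0,T]$ by
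$$C\sigma^2\left(\frac TN+\frac{N\kappa(\mathbf D)}{g}\right), \tag{1.3}$$
where $\kappa(\mathbf D)$ measures the contribution of the network topology. He treated nonlinear coupling by linearizing it. Later work related such estimates to effective resistance [2] and to the regularity of cellular oscillations [3].

For chains, the linear theory is restrictive. Bamieh, Jovanović, Mitra, and Patterson [4] showed that translation-invariant local linear coupling of bounded strength on a ring gives a mean square spread of order at least $N$. Related limitations hold for dynamic feedback [5]. Nonsymmetric weights and a noiseless leader give the order $\sqrt N$ [6]. In the nonlinear theory, phase diffusion on the time scale $N$ has been proved for all-to-all coupling [7]. Homogeneous chains are expected to follow the Edwards–Wilkinson or Kardar–Parisi–Zhang equation [8, 9], and both predict a coherence length of order $g/\sigma^2$. To our knowledge, no homogeneous autonomous local coupling has been shown to improve on this law.

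We construct such a coupling on a ladder, that is, a ring with two oscillators per site. Started near synchrony, the network reaches the optimal time $N/\sigma^2$ once $g\ge C\sigma^2\log^6N$ (Theorem 1). Its linearization needs $g\ge c\sigma^2N$. We also show that every finite-range Lipschitz coupling in (1.2) needs $g\ge c\sigma^2\log N$ (Theorem 8). For large $g/\sigma^2$, the best possible coherence length therefore lies between
$$\exp\big(c(g/\sigma^2)^{1/6}\big)\quad\text{and}\quad\exp\big(Cg/\sigma^2\big).$$

The mechanism is shock formation. Hwa and Kardar [10] predicted that the one-dimensional Burgers equation with nonconservative white noise has roughness exponent zero. A related variational problem is analyzed in [11]. Oscillators cannot use this equation directly, because its transport speed is the field itself, while they see only phase differences. We remove the obstacle by working in Lagrangian coordinates, where Galilean invariance becomes invariance under phase shifts. The construction rests on the classical fact that the Riemann invariants of a gas with adiabatic exponent three solve two separate Burgers equations (see [12]). Our deterministic estimates adapt the comparison argument of Crandall and Lions [13], and they lose a logarithm in the same way as the velocity bounds of Khanin, Khmelev, and Sobolevskii [14].

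Section 2 contains the construction and the main proofs. Section 3 treats chains of arbitrary length and general limit cycles. Section 4 compares the network with its linearization.

## 2. The analysis

Site $i\in\mathbb Z_N$, $N\ge3$, carries two oscillators. Their phases $\alpha_i,\beta_i$, regarded as real variables, satisfy
$$d\alpha_i=(\omega+gF_i)\,dt+\sigma\,dw_i,\qquad d\beta_i=(\omega+gG_i)\,dt+\sigma\,dw_i'. \tag{2.1}$$
To define the coupling, let
$$\theta_i=\frac{\alpha_i+\beta_i}2,\quad v_i=1+\frac{\beta_i-\alpha_i}2,\quad p_i=\theta_i+\frac1{v_i},\quad q_i=\theta_i-\frac1{v_i},$$
and put $P_i=p_{i-1}-p_i$ and $Q_i=q_{i+1}-q_i$. For a parameter $\mu\ge0$, set
$$\begin{aligned}F_i&=\frac{P_i+Q_i}{2v_i^2}+\frac{P_i-Q_i}2+\mu(v_i-1),\\ G_i&=\frac{P_i+Q_i}{2v_i^2}-\frac{P_i-Q_i}2-\mu(v_i-1).\end{aligned} \tag{2.2}$$
These expressions depend only on the differences of the six phases at sites $i-1,i,i+1$, and they vanish at synchrony. We multiply them by a fixed smooth cutoff and extend them $2\pi$-periodically. The cutoff equals one when the six phases lie in an interval of length $1/2$, and vanishes unless they lie in an interval of length $1$.

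The main case is $\mu=0$, where a uniform offset between the two legs of the ladder is a neutral direction. Any $\mu>0$ makes the synchronous cycle exponentially stable (see Section 4).

**Theorem 1.** *For every $\delta\in(0,1/2]$ there are $C,c_1,c_2>0$, depending only on $\delta$, with the following property. Suppose that*
$$g\ge C\sigma^2\log^6N \tag{2.3}$$
*and that the initial phases are deterministic and lie in $[-\delta/40,\delta/40]$. Let $T>0$.*

**(A)** *If $\mu=0$, then*
$$\mathbb P\Big\{\max_{t\le T}\max_i\big(|\alpha_i-\omega t|\vee|\beta_i-\omega t|\big)>\delta\Big\}\le4\exp\Big(-\frac{\delta^2N}{3200\,\sigma^2T}\Big)+\frac1N. \tag{2.4}$$

**(B)** *If $\mu=c_1/(N\log^2N)$, then all $2N$ phases stay within $\delta$ of one another on $[0,T]$, except with probability at most*
$$(1+\sigma^2T)\exp\Big(-\frac{c_2\,g}{\sigma^2\log^5N}\Big). \tag{2.5}$$

The proof has three steps. We write (2.1) as two conservation laws with noise. We show that the noise amounts to a uniformly small perturbation of their densities and fluxes. We then prove that the deterministic system tolerates every such perturbation.

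**Conservation laws.** Subtract $\omega t$ from all phases, measure time in units of $1/g$, and put $\varepsilon=\sigma^2/g$. Where the cutoff equals one,
$$d\theta_i=\frac{P_i+Q_i}{2v_i^2}\,dt+\sqrt{\frac\varepsilon2}\,dB_i,\qquad dv_i=\Big(\frac{Q_i-P_i}2-\mu(v_i-1)\Big)dt+\sqrt{\frac\varepsilon2}\,dB_i',$$
with independent standard Brownian motions $B_i,B_i'$. Define
$$m_i=v_i\theta_i,\qquad U_i=\frac{p_i+q_{i+1}}2,\qquad V_i=\frac{p_iq_{i+1}}2.$$
Then $p_i=(m_i+1)/v_i$, $q_i=(m_i-1)/v_i$, and
$$\begin{aligned}U_i-U_{i-1}&=\frac{Q_i-P_i}2,\\ V_i-V_{i-1}&=\frac{p_iQ_i-q_iP_i}2=\frac{P_i+Q_i}{2v_i}+\theta_i\frac{Q_i-P_i}2.\end{aligned} \tag{2.6}$$
The product $v_i\theta_i$ has no Itô correction, so
$$\begin{aligned}dv_i&=\big[U_i-U_{i-1}-\mu(v_i-1)\big]dt+dM_i,\\ dm_i&=\big[V_i-V_{i-1}-\mu\theta_i(v_i-1)\big]dt+dM_i'.\end{aligned} \tag{2.7}$$
Here $dM_i=\sqrt{\varepsilon/2}\,dB_i'$ and $dM_i'=\sqrt{\varepsilon/2}\,(v_i\,dB_i+\theta_i\,dB_i')$. Martingales at different sites are orthogonal. Their quadratic variations grow at rate at most $\varepsilon$ while $v_i\le5/4$ and $|\theta_i|\le1/2$. The form of (2.7) is unchanged if a constant is subtracted from all phases.

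**The noise as a perturbation of the fluxes.** We will use the exponential inequality
$$\mathbb P\{\sup_t|X_t|\ge u\}\le2e^{-u^2/(2s)} \tag{2.8}$$
for a continuous martingale with $X_0=0$ and $\langle X\rangle\le s$.

**Lemma 2.** *Let $M_i$, $i\in\mathbb Z_N$, be pairwise orthogonal continuous martingales with $M_i(0)=0$ and $d\langle M_i\rangle\le\varepsilon\,dt$. There are continuous processes $a_i,b_i$ such that*
$$M_i(t)=a_i(t)+\int_0^t(b_i-b_{i-1})\,ds \tag{2.9}$$
*and, for $K\ge1$ and $u>0$,*
$$\mathbb P\Big\{\max_{t\le KN}\big(\|a\|_\infty\vee\|b\|_\infty\big)>u\Big\}\le CKN^2\exp\Big(-\frac{cu^2}{\varepsilon K\log N}\Big).$$
*The constants $C,c>0$ are absolute.*

*Proof.* The operator $b\mapsto(b_i-b_{i-1})$ has Fourier multipliers $d_k=1-e^{-2\pi\mathrm ik/N}$. Let $\Lambda$ have multipliers $|d_k|$. Let $R$ have multipliers $|d_k|/d_k$ for $k\ne0$, and $0$ for $k=0$. Both are real circulant matrices. Set
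$$a(t)=\int_0^te^{-(t-s)\Lambda}\,dM(s),\qquad b=Ra.$$
Then $da=-\Lambda a\,dt+dM$, which is (2.9).

For a fixed integer $n\le KN$, each coordinate of $a(n)$ or $b(n)$ is the terminal value of a martingale with quadratic variation at most
$$\frac\varepsilon N\sum_k\int_0^ne^{-2|d_k|s}\,ds\le\varepsilon(K+C\log N).$$

The Fourier coefficients of $2|\sin(x/2)|$ are $4/(\pi(1-4j^2))$, so $\Lambda$ has norm at most $8/\pi<3$ on $\ell^\infty$. By Gronwall's inequality,
$$\max_{[n,n+1]}\|a\|_\infty\le e^3\Big(\|a(n)\|_\infty+\max_{t\in[n,n+1]}\|M(t)-M(n)\|_\infty\Big).$$
The same bound holds for $b$ with $RM$ in place of $M$. The coordinates of $RM$ also have quadratic variation rate at most $\varepsilon$. Apply (2.8) to each term and sum over sites and $n$. $\square$

**Deterministic stability.** Integrating (2.7) in $i$ turns the network into a moving polygon.

**Definition 3.** An *$\eta$-polygon* on $[0,t^*]$ is a family of $C^1$ functions $x_i(t),y_i(t)$, $i\in\mathbb Z$, with $x_i>x_{i-1}$ and the following two properties. First, $x_{i+N}-x_i=\ell$ and $y_{i+N}-y_i=\ell'$ are constants. Second, with
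$$v_i=x_i-x_{i-1},\qquad p_i=\frac{y_i-y_{i-1}+1}{v_i},\qquad q_i=\frac{y_i-y_{i-1}-1}{v_i},$$
we have
$$\Big|\dot x_i-\frac{p_i+q_{i+1}}2\Big|\le\eta,\qquad\Big|\dot y_i-\frac{p_iq_{i+1}}2\Big|\le\eta. \tag{2.10}$$
Its *amplitude* is $A(t)=\max_i\big(|p_i-1|\vee|q_i+1|\big)$. Its *mean slopes* are $\bar p=(\ell'+N)/\ell$ and $\bar q=(\ell'-N)/\ell$.

Let $h(\cdot,t)$ be the piecewise linear function with $h(x_i,t)=y_i+i$. Its slope on $[x_{i-1},x_i]$ is $p_i$. We show that $h$ approximately solves $h_t+h_x^2/2=0$, regardless of the fluctuations of $q$.

Recall the Hopf–Lax operator
$$(\mathcal H_\tau h_0)(x)=\min_z\Big[h_0(z)+\frac{(x-z)^2}{2\tau}\Big].$$
For Lipschitz $h_0$, the function $(x,\tau)\mapsto\mathcal H_\tau h_0(x)$ is Lipschitz and solves this equation almost everywhere [16, §3.3]. The formula shows that $\mathcal H_\tau$ preserves upper and lower bounds on the slope, and that $\mathcal H_\tau h_0-x^2/(2\tau)$ is concave.

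**Lemma 4.** *There is an absolute constant $C$ such that every $\eta$-polygon with $A\le1/5$ satisfies*
$$\|h(\cdot,t)-\mathcal H_\tau h(\cdot,t-\tau)\|_\infty\le C\big(\eta\tau+\sqrt{1+\tau}\big),\qquad0<\tau\le t\le t^*. \tag{2.11}$$

*Proof.* We may take $t=\tau$. Note that $v_i=2/(p_i-q_i)\in[5/6,5/4]$. Both functions in (2.11) have slopes in $[0.8,1.2]$, so it suffices to compare them at the vertices.

Let $\psi(x,t)$ be smooth with $|\psi_{xx}|\le k(t)\le1/10$. Put $E_i=y_i+i-\psi(x_i,t)$ and $u=\psi_x(x_i,t)$. By (2.10),
$$\Big|\dot E_i+\psi_t+\tfrac12\psi_x^2-\tfrac12(u-p_i)(u-q_{i+1})\Big|\le(1+|u|)\eta.$$
If $i$ maximizes $E_i$, then $p_i\ge u-k$ and $p_{i+1}\le u+k$. Hence $u\in[0.7,1.3]$ and $u-q_{i+1}\in[1.5,2.5]$, and
$$\dot E_i\le-\big(\psi_t+\tfrac12\psi_x^2\big)+2k+3\eta. \tag{2.12}$$
If $i$ minimizes $E_i$, then $p_i\le u+k$ and $p_{i+1}\ge u-k$. The same reasoning gives
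$$\dot E_i\ge-\big(\psi_t+\tfrac12\psi_x^2\big)-2k-3\eta. \tag{2.13}$$

For the upper bound, take $\psi=(x-z)^2/(2(t+10))$, which solves $\psi_t+\psi_x^2/2=0$. Locally in time, $\max_iE_i$ is a maximum of finitely many $C^1$ functions. Initially it is at most $h(z,0)+8$. Integrating (2.12) gives, at every vertex,
$$h(x_i,\tau)\le h(z,0)+\frac{(x_i-z)^2}{2\tau}+8+2\log(1+\tau/10)+3\eta\tau.$$
Now minimize over $z$.

For the lower bound, put $W(x,t)=\mathcal H_th(\cdot,0)(x)$. Let $\psi(x,t)$ be the average of $W$ over $(x,t)+[0,r]^2$ against a rescaled fixed smooth probability density. Then $|\psi-W|\le Cr$ and $|\psi_{xx}|\le C/r$. Jensen's inequality gives $\psi_t+\psi_x^2/2\le0$. Take $r$ to be a large absolute multiple of $\sqrt{1+\tau}$, so that $k\le1/10$. The sequence $E_i$ is $N$-periodic, and integrating (2.13) gives
$$\min_iE_i(\tau)\ge-Cr-C\tau/r-3\eta\tau.\qquad\square$$

The next proposition is the main deterministic estimate. The admissible perturbation depends on the length of the chain only through a logarithm.

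**Proposition 5.** *For every $\rho\in(0,1/10]$ there is $\gamma\in(0,\rho/4]$ with the following property. Let $\eta=\gamma/\log^2N$, and consider an $\eta$-polygon with $A\le\rho+\gamma$ on $[0,t^*]$. Suppose that either*

1. *$A(0)\le\rho/2$, or*
2. *$t^*\ge N/\gamma$ and $|\bar p-1|\vee|\bar q+1|\le\rho/2$.*

*Then $A(t^*)<\rho-\gamma$.*

*Proof.* We may assume $t^*>0$. The reflection $(x_i,y_i)\mapsto(-x_{-i},y_{-i})$ preserves (2.10) and sends $(p_i,q_i)$ to $(-q_{1-i},-p_{1-i})$. It therefore suffices to estimate $p$. Since $\bar p$ is a weighted average of the $p_i(0)$, we have $|\bar p-1|\le\rho/2$ in both cases. In this proof, $C$ denotes absolute constants.

*Step 1: averages of the slope.* Write $H=h(\cdot,t^*)$. For $r\ge1$, let
$$\tau(r)=\min\big(r/\sqrt\eta,\ r^{4/3},\ N/\gamma\big),\qquad\chi(r)=\sqrt\eta+r^{-1/3}+\gamma r/N.$$
Then $r^2/\tau(r)\le r\chi(r)$. For $\tau\le\tau(r)$, the right side of (2.11) is at most $Cr\chi(r)$. If $\tau(r)\le t^*$, Lemma 4 and the concavity property of $\mathcal H_{\tau(r)}$ give
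$$H(x+r)-2H(x)+H(x-r)\le Cr\chi(r).$$
For the difference quotients $D_r(x)=(H(x+r)-H(x))/r$, this means
$$D_r(x)\ge D_{2r}(x)-C\chi(r),\qquad D_{-r}(x)\le D_{-2r}(x)+C\chi(r). \tag{2.14}$$

Start from $r=2^{-j}\ell\ge1$ and double the scale until reaching the first $r'$ with $r'=\ell$ or $\tau(r')>t^*$. If $r'=\ell$, then $D_{\pm r'}=\bar p$. Otherwise $t^*<N/\gamma$, so the first hypothesis holds, and Lemma 4 with $\tau=t^*$ gives
$$|D_{\pm r'}-1|\le\rho/2+C\chi(r').$$
Since $\ell\le5N/4$, there are at most $C\log N$ scales. The sum of $\chi$ over them is at most $C(\sqrt\gamma+r^{-1/3})$. Summing (2.14) and using $D_{-r}(x+r)=D_r(x)$, we obtain
$$|D_r(x)-1|\le\rho/2+C\big(\sqrt\gamma+r^{-1/3}\big)\qquad\text{for all }x. \tag{2.15}$$

Choose $r_*\ge1$ with $Cr_*^{-1/3}\le\rho/8$, and require $C\sqrt\gamma\le\rho/8$. If $\ell>2r_*$, apply (2.15) with $r\in(r_*,2r_*]$. If $\ell\le2r_*$, take $r=\ell$ and use $D_\ell=\bar p$. In either case $|D_r-1|\le3\rho/4$.

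Put $n_*=\lceil3r_*\rceil$, which depends only on $\rho$. Any $n_*$ consecutive segments of the polygon have total horizontal length at least $r$. Thus, at time $t^*$, any $n_*$ consecutive indices include one with $p_j\le1+3\rho/4$ and one with $p_j\ge1-3\rho/4$.

*Step 2: a nearly extremal slope cannot be isolated.* From (2.6) and (2.10),
$$\big|\dot p_i-v_i^{-2}(p_{i-1}-p_i)\big|\le6\eta. \tag{2.16}$$
In particular $|\dot p_i|\le1$. Suppose $p_i(t^*)\ge1+\rho-\gamma$ for some $i$. Then $t^*\ge\rho/4$ under either hypothesis.

The functions $z_j=1+\rho+\gamma-p_j$ are nonnegative and satisfy
$$\dot z_j\ge\tfrac12z_{j-1}-2z_j-6\eta,\qquad|\dot z_j|\le1.$$
Integration over $[t^*-s,t^*]$, with $s\le\rho/4$, gives
$$z_j(t^*)\ge\frac s4\big(z_{j-1}(t^*)-s\big)-6\eta s.$$
If $z_j(t^*)\le\zeta$ and $\eta\le\zeta\le\rho^2/16$, the choice $s=\sqrt\zeta$ yields $z_{j-1}(t^*)\le6\sqrt\zeta$.

Set $\zeta_0=2\gamma$ and $\zeta_{k+1}=6\sqrt{\zeta_k}$. Choose $\gamma$ so small that $\zeta_{n_*}\le\rho^2/16$. Since $z_i(t^*)\le\zeta_0$, we get $p_j(t^*)>1+3\rho/4$ for $i-n_*\le j\le i$. This contradicts Step 1.

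The case $p_i(t^*)\le1-\rho+\gamma$ is the same, with $z_j=p_j-1+\rho+\gamma$. $\square$

**The stochastic estimate.** We return to (2.7). Let $\bar v,\bar m$ be the averages of $v_i,m_i$, and let $\Theta=\bar m/\bar v$ be the weighted mean phase. Define
$$A^\circ=\max_i\big(|p_i-\Theta-1|\vee|q_i-\Theta+1|\big).$$
If $A^\circ\le\rho\le1/10$, then $|\theta_i-\Theta|\le\rho$ and $|v_i^{-1}-1|\le\rho$. Consequently,
$$|\alpha_i-\Theta|\vee|\beta_i-\Theta|\le2.2\rho, \tag{2.17}$$
and the cutoff in (2.2) equals one. Let $\tau_1$ be the first time at which $A^\circ\ge\rho$, and $\tau_2$ the first time at which $|\bar v-1|\ge\rho/4$.

**Proposition 6.** *For $\rho\in(0,1/10]$ there are $C,c,c_1>0$, depending only on $\rho$, such that the following holds. If $A^\circ(0)\le\rho/2$ and $0\le\mu\le c_1/(N\log^2N)$, then for every $S>0$,*
$$\mathbb P\{\tau_1\le S\wedge\tau_2\}\le C(1+S)N^2\exp\Big(-\frac c{\varepsilon\log^5N}\Big). \tag{2.18}$$

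*Proof.* Take $\gamma,\eta$ from Proposition 5 and let $t_k=kN/\gamma$. Fix $k$ with $t_k\le S$. On the event $\tau_1>t_k$, subtract $\Theta(t_k)$ from all phases, so that $\bar m(t_k)=0$. Run the system from $t_k$ until the earliest of $\tau_1$, $t_{k+2}$, and the first time some $|\theta_i|$ equals $1/2$.

Apply Lemma 2 to the stopped increments of $M$ and $M'$, with $K=2/\gamma$ and $u=\eta/40$. Outside an event of probability $CN^2\exp(-c/(\varepsilon\log^5N))$, the four resulting fields $a,b,a',b'$ are bounded by $\eta/40$. We discard these events for all $k$. Their total probability is bounded by the right side of (2.18).

Each term $f_i$ in (2.7) that contains $\mu$ satisfies $|f_i|\le\mu$. Write
$$f_i=\bar f+J_i-J_{i-1},\qquad J_i=\sum_{j=1}^i(f_j-\bar f).$$
Both $J_i$ and $\int_{t_k}^t\bar f\,ds$ are bounded by $2\mu N/\gamma\le\eta/40$, if $c_1=\gamma^2/80$. Absorbing them into the four fields, we obtain
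$$\begin{aligned}\frac d{dt}(v_i-a_i)&=(U_i+b_i)-(U_{i-1}+b_{i-1}),\\ \frac d{dt}(m_i-a_i')&=(V_i+b_i')-(V_{i-1}+b_{i-1}').\end{aligned} \tag{2.19}$$
All four fields are now bounded by $\eta/20$, and $a=a'=0$ at $t_k$. Averaging the second equation gives $|\bar m|\le\eta/20$, so $|\Theta|\le\eta/6$. In particular, no $|\theta_i|$ reaches $1/2$.

By (2.19), there are $C^1$ functions $x_i,y_i$ with
$$x_i-x_{i-1}=v_i-a_i,\quad y_i-y_{i-1}=m_i-a_i',\quad\dot x_i=U_i+b_i,\quad\dot y_i=V_i+b_i'.$$
The slopes $\tilde p_i$ of this polygon satisfy
$$|\tilde p_i-p_i|=\frac{|p_ia_i-a_i'|}{v_i-a_i}\le\frac\eta6,$$
and the same holds for $\tilde q_i$. It follows that $(x_i,y_i)$ is an $\eta$-polygon on $[t_k,\tau_1\wedge t_{k+2}]$. Its amplitude differs from $A^\circ$ by at most $\eta/3\le\gamma$ and equals $A^\circ$ at $t_k$. Its mean slopes are $\pm1/\bar v(t_k)$.

Suppose $\tau_1\le S\wedge\tau_2$. If $\tau_1\le t_2$, take $k=0$, and the first hypothesis of Proposition 5 holds. Otherwise take $k$ with $t_{k+1}\le\tau_1\le t_{k+2}$. Then $|\bar v(t_k)-1|\le\rho/4$, and the second hypothesis holds. In both cases Proposition 5 gives $A^\circ(\tau_1)<\rho$, a contradiction. $\square$

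*Proof of Theorem 1.* Take $\rho=\delta/5$ and $S=gT$. The initial condition gives
$$A^\circ(0)\le\rho/2,\qquad|\bar v(0)-1|\le\rho/8,\qquad|\bar m(0)|\le\rho/4.$$
Put $X=1/(\varepsilon\log^5N)$. By (2.3), $X\ge C\log N$, and so $1/\varepsilon\le X^6$. If the constant in (2.3) is large enough, the right side of (2.18) is at most
$$(1+\sigma^2T)e^{-cX/2}. \tag{2.20}$$

For (A), we may assume $\sigma^2T\le N$, since otherwise (2.4) is trivial. Then (2.20) is at most $1/N$. Let $\tau_3\le\tau_2$ be the first time at which $\bar v$ or $\bar m$ has moved by $\rho/8$ from its initial value. Until $\tau_1\wedge\tau_3$ we have $|\Theta|\le\rho/2$, and (2.17) bounds all phases by $\delta$. On this interval $\bar v$ and $\bar m$ are martingales with quadratic variation rate at most $\varepsilon/N$. By (2.8),
$$\mathbb P\{\tau_3\le S\wedge\tau_1\}\le4\exp\Big(-\frac{\rho^2N}{128\,\sigma^2T}\Big).$$
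Together with (2.18), this gives (2.4).

For (B), the average of the first equation in (2.7) shows that, until $\tau_1$, $\bar v-1$ is an Ornstein–Uhlenbeck process with damping $\mu$ and noise variance rate $\varepsilon/(2N)$. Applying (2.8) and Gronwall's inequality on intervals of length $1/\mu$ gives
$$\mathbb P\{\tau_2\le S\wedge\tau_1\}\le C(1+\mu S)e^{-c\mu N/\varepsilon}.$$
Since $\mu N/\varepsilon\ge c_1X$, this and (2.20) bound $\mathbb P\{\tau_1\le S\}$ by (2.5). Before $\tau_1$, all phase differences are at most $4.4\rho<\delta$. $\square$

**A lower bound on the coupling strength.** We now show that the power of $\log N$ in (2.3) cannot be reduced below one. The argument is a dynamical analogue of the Mermin–Wagner theorem [15].

**Lemma 7.** *Let $\Delta_j(t)$ be absolutely continuous vector functions indexed by the sites of a ring or an interval, with $\Delta_j(0)=0$ and*
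$$\|\dot\Delta_j\|_\infty\le K\max_{|k-j|\le1}\|\Delta_k\|_\infty+f_j(t),\qquad f_j\ge0.$$
*Then*
$$\|\Delta_i(S)\|_\infty\le\int_0^Se^{eK(S-t)}\max_j\big(e^{-|j-i|}f_j(t)\big)\,dt.$$

*Proof.* Apply Gronwall's inequality to $\max_je^{-|j-i|}\|\Delta_j\|_\infty$. $\square$

**Theorem 8.** *Consider (1.2) on a ring with at most $n$ oscillators per site and deterministic initial data. Let each $F_a$ be bounded, be $K$-Lipschitz in the maximum norm, and depend only on phase differences among the site of $a$ and the two adjacent sites. It may also depend measurably on time.*

*There is $C=C(n,K)$ with the following property. If oscillators $a,b$ are at distance $d$ and $L=\min(d,gT)\ge C$, then for every arc $I$ of length at most $3$,*
$$\mathbb P\{\varphi_a(T)-\varphi_b(T)\in I\bmod2\pi\}\le\frac12+C\sqrt{\frac g{\sigma^2\log L}}.$$

*Proof.* Rescale time as before and let $S=gT$. Put
$$r(s)=5+eKs,\qquad s_0=\min\Big(S,\frac{d/2-5}{eK}\Big),\qquad\lambda(s)=\frac\pi{(1+s)\log(1+s_0)}.$$
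Then $\int_0^{s_0}\lambda\,ds=\pi$. Define a second solution $\varphi'$ with the same noise and initial data. At time $S-s$, for $s\le s_0$, add the drift $\lambda(s)$ to every oscillator within distance $r(s)$ of $a$.

Adding this drift everywhere would shift every phase at time $S$ by exactly $\pi$. Comparing with that solution by Lemma 7, we get
$$|\varphi_a'(S)-\varphi_a(S)-\pi|\le\pi e^{-5}.$$
The added drift acts at distance at least $r(s)$ from $b$, so Lemma 7 also gives $|\varphi_b'(S)-\varphi_b(S)|\le\pi e^{-5}$. Since $\pi-2\pi e^{-5}>3$, the event in the theorem cannot occur for both solutions.

The added drift is a deterministic shift of the Brownian motions. Its squared Cameron–Martin norm is at most
$$\frac n\varepsilon\int_0^{s_0}(2r(s)+1)\lambda(s)^2\,ds\le\frac C{\varepsilon\log L}.$$
By Pinsker's inequality, the probabilities of the two disjoint events differ by at most $C(\varepsilon\log L)^{-1/2}$. $\square$

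Any finite-range coupling satisfies the locality assumption after sites are grouped. The case $g<\sigma^2$ reduces to $g=\sigma^2$ by scaling $F$ down. Taking $d$ of order $N$ and $T$ of order $N/\sigma^2$, we see that coherence with probability $3/4$ requires $g\ge c\sigma^2\log N$ for large $N$.

## 3. Generalizations

**A) Chains of arbitrary length.** Theorem 1 gives a coherence length and a coherence time that do not depend on the size of the network.

**Corollary 9.** *For $\delta\in(0,1/2]$ there are $C,c>0$ with the following property. Let $\mu=0$, $g/\sigma^2\ge C$, and $L=\exp(c(g/\sigma^2)^{1/6})$. Start (2.1), with any $N\ge L^3$, from zero phases. For any given block of at most $L$ consecutive sites, with probability at least $1-1/L$ all its phases stay within $\delta$ of $\omega t$ for $t\le L/\sigma^2$.*

*Proof.* Center the block at the origin and let $n=\lfloor L^2\rfloor$. Close the sites $|j|\le2n$ into a ring driven by the same noise. If $c$ is small, Theorem 1(A) applies to this ring with tolerance $\delta/2$. For large $g/\sigma^2$, its failure probability is at most $1/L$.

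The equations of the two networks differ only at $|j|=2n$, by a bounded term. Lemma 7 bounds the difference of the solutions on the block by $CSe^{eKS-n}$, where $S=gL/\sigma^2$. As $g/\sigma^2\to\infty$ we have $S=o(n)$, so this difference is eventually below $\delta/2$. $\square$

**B) General limit cycles.** The result does not depend on a phase approximation. Let $f:\mathbb R^n\to\mathbb R^n$ be smooth and globally Lipschitz, and let $\xi(t)$ be a nonconstant periodic solution of $\dot x=f(x)$. Place two copies of this system at each site of $\mathbb Z_N$:
$$dx_a=\big(f(x_a)+gH_a(x)+H_a^0(x)\big)dt+\sigma\,dw_a,\qquad x_a(0)=\xi(0). \tag{3.1}$$
Here the $w_a$ are independent standard Brownian motions in $\mathbb R^n$.

**Corollary 10.** *For every such $f,\xi$ and every $\sigma,\delta>0$, there are constants $C_1,C_2,c>0$ and smooth nearest-neighbor couplings $H,H^0$ with the following properties. The couplings are the same at every site, do not depend on $N$ or time, and vanish when all states coincide. For $g=C_1\log^6N$ and every $T>0$,*
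$$\mathbb P\Big\{\max_{t\le T}\max_a|x_a(t)-\xi(t)|>\delta\Big\}\le4e^{-cN/T}+\frac{C_2}N.$$

*Proof.* Take moving coordinates $(\vartheta,\varrho)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R^{n-1}$ near the orbit, with $\vartheta(\xi(t))=\omega t$ and $\varrho(\xi(t))=0$ [17, Ch. VI]. Let $\mathcal L=f\cdot\nabla+\frac{\sigma^2}2\Delta$. In the tube $|\varrho|<r$, solve
$$\mathcal Lu_0=\omega-\mathcal L\vartheta,\qquad(\mathcal L+1)u=-(\mathcal L+1)\varrho$$
with zero boundary values.

For small $r$, both $\mathcal L$ and $\mathcal L+1$ send the positive function $2r^2-|\varrho|^2$ to a function below a fixed negative constant. The maximum principle and the standard elliptic existence and interior gradient estimates [18, Chs. 3, 6] give smooth solutions of size $O(r^2)$, with gradients $O(r)$ on $|\varrho|\le r/2$. For small $r$, the functions $\Phi=\vartheta+u_0$ and $Z=\varrho+u$ are therefore coordinates covering $|Z|\le r/4$. Add a constant to $\Phi$ so that $\Phi(\xi(0))=0$. An uncoupled oscillator satisfies exactly
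$$d\Phi=\omega\,dt+\sigma\nabla\Phi\cdot dw,\qquad dZ=-Z\,dt+\sigma\nabla Z\,dw.$$

Let $x_i^\alpha,x_i^\beta$ be the two states at site $i$, with $\Phi$-coordinates $\alpha_i,\beta_i$. The $\Phi$-components of $H$ are given by (2.2) with $\mu=0$. Its $Z$-components are $Z_{i-1}-2Z_i+Z_{i+1}$ along each leg. The field $H^0$ has no $Z$-component and adds
$$-\frac{\sigma^2}{4v_i}\big(|\nabla\Phi(x_i^\beta)|^2-|\nabla\Phi(x_i^\alpha)|^2\big)$$
to both phase drifts at site $i$. We cut both fields off smoothly outside the region where $|Z|\le r/8$ and the cutoff in (2.2) equals one.

The term $H^0$ cancels the covariation of $v_i$ and $\theta_i$. Until some $|Z_a|$ reaches $r/8$, the phases therefore satisfy (2.7) with $\mu=0$. The martingales are orthogonal across sites and have quadratic variation rates at most $C/g$ in rescaled time. These are the only properties of the noise used for Theorem 1(A), and they survive stopping. Hence, for any fixed phase tolerance and large $C_1$, the failure probability before that time is at most $4e^{-cN/T}+1/N$.

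We may assume $c\le1$ and $T\le N$. Each coordinate of $Z_a$ is the sum of a decaying $O(r^2)$ term and a stochastic convolution with quadratic variation at most
$$\frac CN\sum_k\frac1{1+4g\sin^2(\pi k/N)}\le C\big(g^{-1/2}+N^{-1}\big).$$
Arguing as in Lemma 2 with time step $1/g$, the probability that some $|Z_a|$ reaches $r/8$ before the phase tolerance is exceeded is at most
$$CgN^2\exp\big(-c\min(\sqrt g,N)\big)\le C_2/N.$$

Finally, $|x_a-\xi(t)|\le C_0(|\Phi(x_a)-\omega t|+r)$, with $C_0$ independent of $r$. It remains to choose $r$ and the phase tolerance small in terms of $\delta$. $\square$

## 4. Comparison with the linearized network

The linearization of (2.1) about synchrony has the coupling
$$F_i=\alpha_{i-1}-\alpha_i+\frac\mu2(\beta_i-\alpha_i),\qquad G_i=\beta_{i+1}-\beta_i+\frac\mu2(\alpha_i-\beta_i). \tag{4.1}$$
It describes two oppositely directed rings. For $\mu>0$, the symmetric part of its matrix is the negative Laplacian of a connected weighted graph, so synchrony is exponentially stable.

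For $\mu=0$, let $\pi_s$ be the Poisson law of mean $s$ reduced modulo $N$. Since $\sum_j\pi_s(j)^2\ge c(1+s)^{-1/2}$, the linear system satisfies, for $gT\ge1$,
$$\operatorname{var}\alpha_i(T)=\frac{\sigma^2}g\int_0^{gT}\sum_j\pi_s(j)^2\,ds\ge c\,\sigma^2\sqrt{T/g}.$$
Keeping time up to $T$ of order $N/\sigma^2$ therefore requires $g\ge c\sigma^2N$. At $g=C\sigma^2\log^6N$, the linear theory predicts a variance of at least $c\sqrt N/\log^3N$. By Theorem 1(A), the nonlinear network instead keeps every phase within $\delta$ of $\omega t$ with high probability, for $T$ up to a small multiple of $N/\sigma^2$.

The weak links of Theorem 1(B) do not repair the linear system. At wavenumber $k$, the symbol of (4.1) has an eigenvalue with real part at least $-(k^2+\mu)/2$. For $\mu\le1/N$, summing over $k=2\pi j/N$ with $1\le j\le\sqrt N$ gives a stationary mean square spread of at least $c\sigma^2\sqrt N/g$.

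## 5. Discussion

We have shown that a homogeneous chain with a suitable local coupling can achieve the full $N$-fold gain in timekeeping at polylogarithmic coupling strength. Estimates such as (1.3) describe the small-noise limit at fixed $N$. They need not describe long networks with nonlinear coupling. In the network (2.2), a phase wave of fixed amplitude and length $r$ breaks in a time of order $r/g$. Diffusion in the linearized network with $\mu=0$ needs a time of order $r^2/g$ to remove it.

The result has three limitations. We have not determined the optimal power of $\log N$, which lies between one and six. Our estimates start near synchrony and cover long finite times, so they do not describe the invariant measure. Finally, the proof uses the exact conservation laws (2.7), and we do not claim that the conclusion survives a general perturbation of the coupling that is independent of $N$. Whether a structurally stable coupling can have the same denoising property remains open.
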